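# A Pascal principle for estimation of a homogeneous 2D diffusion-advection process by a team of mobile sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile sensor that spends no guidance effort drifts with the flow. This paper asks whether any guidance can estimate a diffusion-advection process worse than drifting does. We consider a periodic domain, a constant flow, spatially homogeneous noise, a stationary prior, and sensors with a common footprint. When the error in each Fourier mode is measured relative to its prior variance, we prove that drifting together maximizes the long-run average trace of the Kalman-Bucy covariance over all guidance, at every noise level. An explicit finite-horizon inequality bounds the benefit of motion from below. For conservative noise, the result covers the unweighted trace. For general noise, the unweighted version is false: a moored sensor can remove an arbitrarily small fraction of the variance that a drifter removes. If the noise spectrum is nonincreasing in the wavenumber, we prove the unweighted version for the filter on a straight course and for the smoother under arbitrary guidance. For the filter under arbitrary guidance with such a spectrum, we prove it only up to a factor of four in the variance removed.

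**Keywords:** Infinite-dimensional systems; Kalman filters; Mobile sensors; Riccati equations; Rearrangement inequalities.

## 1 Introduction

A substance carried by a current can be monitored by drifters, moorings, or powered vehicles. A drifter is cheap, but it keeps measuring the same parcel of fluid. A sensor that moves through the fluid meets fresh parcels, but has less time to average out its measurement noise over each one. It is not evident which effect prevails.

For a process modeled by a linear partial differential equation, a sensor trajectory is usually judged by the trace of the covariance operator of the Kalman-Bucy filter (KF). Burns and Rautenberg [3] studied this criterion for stationary and mobile networks. Cheng and Paley [5] added a mobility cost, and proved existence of optimal guidance and convergence of its approximations. Their simulated platforms are carried by the flow, and the computed guidance eventually lets them drift in order to save effort. They also use a sensor held against the flow as a benchmark.

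Other analytical results treat particular classes of motion. These include stationary sensors on a periodic domain [16], straight sweeps of bandlimited fields [18], rapid switching [11], and randomized locations [19]. We know of no result that compares drifting with every other trajectory.

Such comparisons exist in the theory of trapping. The *Pascal principle* of Moreau, Oshanin, Bénichou, and Coppey [13] says that a target among diffusing traps is most likely to survive if it stays at rest. See [7] for continuous time and [14] for Brownian traps. The proofs rely on a linear renewal identity or on rearrangement of positive kernels. They do not apply directly to the KF, whose covariance equation is quadratic and whose weights change sign.

This paper asks whether a Pascal principle holds for filtering: *is the guidance of least effort also the least informative?* We use a periodic domain and homogeneous noise. With the absorbing boundary and localized prior of [5], some locations are better than others, which masks the effect of motion itself. We also assume a constant flow, a stationary prior, and a common sensor footprint.

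We obtain three results in this setting. First, for the trace normalized by the prior covariance, drifting together is the worst guidance in the long run, for every noise spectrum and every team. For conservative noise this criterion is equivalent to the uncertainty cost of [5]. Second, for the unweighted trace and a nonincreasing noise spectrum, the principle holds on straight courses, holds for the smoother on all courses, and holds within a factor of four for the filter on all courses. Third, without a condition on the spectrum, the unweighted principle fails by an arbitrarily large factor, even for the footprint and flow used in [5].

Section 2 describes the model. Section 3 states the main theorem, Section 4 treats the unweighted trace, and Section 5 gives the counterexample. Section 6 lists what remains open. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and terminology

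The domain is $\Omega=\mathbb R^2/\mathbb Z^2$, and wavevectors $\xi,\eta$ lie in $2\pi\mathbb Z^2$. A star denotes an adjoint, and $|\cdot|$ is the Euclidean or Frobenius norm. The Poisson kernel is
$$P_\lambda(\omega)=\frac{\lambda}{\pi(\lambda^2+\omega^2)}.$$
Integrals without limits are over $\omega\in\mathbb R$.

### 2.2 Dynamics of the mobile sensors

Sensor $j\in\{1,\dots,n_s\}$ has location $\zeta_j$ and dynamics
$$\dot\zeta_j=\mathbf v+p_j .$$
Here $\mathbf v\in\mathbb R^2$ is the flow, and the guidance $p_j$ is deterministic and locally square integrable. The location relative to the fluid is $x_j(t)=\zeta_j(t)-\mathbf vt$. The team *drifts together* if all $x_j$ equal the same constant in $\Omega$. A sensor is *moored* if $p_j=-\mathbf v$.

### 2.3 Abstract linear system

The process and the measurements are
$$\dot{\mathcal Z}=(a\nabla^2-\mathbf v\cdot\nabla-\delta)\mathcal Z+w,\qquad y_j(t)=\int_\Omega c(x-\zeta_j(t))\mathcal Z(x,t)\,dx+v_j(t),$$
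with $a>0$ and $\delta\ge0$. The noises $w,v_1,\dots,v_{n_s}$ are Gaussian, white in time, and independent of one another and of the Gaussian initial state.

The covariance $Q$ of $w$ is homogeneous, meaning that $Qe^{i\xi\cdot x}=q_\xi e^{i\xi\cdot x}$ with $q_\xi=q_{-\xi}\ge0$. Sums over modes range over $M=\{\xi:q_\xi>0\}$. Put
$$\lambda_\xi=\delta+a|\xi|^2,\qquad \lambda_{\xi\eta}=\lambda_\xi+\lambda_\eta,\qquad \vartheta_\xi=\frac{q_\xi}{2\lambda_\xi}.$$
We make the following assumptions.

- **(A1)** $\lambda_*:=\min_M\lambda_\xi>0$ and $\sup_M\vartheta_\xi<\infty$.
- **(A2)** The initial state has mean zero and the stationary covariance $\Theta=\operatorname{diag}(\vartheta_\xi)$.
- **(A3)** The sensors share a real footprint $c\in L^2(\Omega)$. Their noise variances $\sigma_j^2>0$ may differ.

When $\lambda_*>0$, these assumptions admit every homogeneous trace-class $Q$. They also admit *conservative noise*, by which we mean that $\vartheta_\xi$ is constant on $M$. This covers the equilibrium density fluctuations of diffusing particles [17] and their Fourier truncations. If $\Theta$ is not trace class, $\mathcal Z$ is understood through its Fourier coefficients $z_\xi$.

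Let $c_\xi=\int_\Omega c(x)e^{i\xi\cdot x}dx$, and define
$$R^{-1}=\sum_j\sigma_j^{-2},\qquad w_j=\frac{R}{\sigma_j^2},\qquad m_\xi=\frac{\vartheta_\xi|c_\xi|^2}{R}.$$
Then $\sum_\xi m_\xi<\infty$. We exclude the trivial case in which all $m_\xi$ vanish.

The normalized modes $\chi_\xi=\vartheta_\xi^{-1/2}e^{i\arg c_\xi}e^{i\xi\cdot\mathbf vt}z_\xi$ are mutually uncorrelated and have covariance $e^{-\lambda_\xi|t-\tau|}$. The vector $(y_j/\sigma_j)_j$ equals $\sum_\xi b_\xi^\star\chi_\xi$ plus standard white noise, where
$$b_\xi(t)=\sqrt{m_\xi}\,u_\xi(t),\qquad u_\xi(t)=\big(\sqrt{w_j}\,e^{-i\xi\cdot x_j(t)}\big)_{j=1}^{n_s}.$$
Each $u_\xi(t)$ is a unit row vector, so guidance changes only phases.

On a straight course with constant guidance $p\in\mathbb R^2$, the signal has spectral density
$$S_p(\omega)=\sum_\xi\frac{2\lambda_\xi m_\xi}{\lambda_\xi^2+(\omega-\xi\cdot p)^2}.$$
We write $S=S_0$.

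### 2.4 Kalman-Bucy filter

Let $X_\xi(t|T)$ be the fraction of the variance of $z_\xi(t)$ that is removed by the measurements on $[0,T]$. Gaussian regression gives
$$X_\xi(t|T)=\langle f_{\xi,t},(I+\mathcal K)^{-1}f_{\xi,t}\rangle,\qquad f_{\xi,t}(\tau)=b_\xi(\tau)^\star e^{-\lambda_\xi|t-\tau|},\tag{1}$$
where $\mathcal K$ acts on $L^2([0,T];\mathbb C^{n_s})$ with kernel $\sum_\xi b_\xi(\tau)^\star b_\xi(\tau')e^{-\lambda_\xi|\tau-\tau'|}$.

With $\Pi(t)$ the error covariance of the KF, define
$$V(t)=\sum_\xi\vartheta_\xi X_\xi(t|t)=\operatorname{Tr}(\Theta-\Pi(t)),$$
$$d(t)=\sum_\xi X_\xi(t|t)=\operatorname{Tr}\big(I-\Theta^{-1/2}\Pi(t)\Theta^{-1/2}\big).$$
For trace-class $\Theta$, the uncertainty cost of [5] is $t_f\operatorname{Tr}\Theta-\int_0^{t_f}V\,dt$. The normalized quantity $d$ is known in data assimilation as the *degrees of freedom for signal* [15]. For conservative noise, $V$ is a constant multiple of $d$.

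### 2.5 Finite-dimensional approximation

Let the superscript $N$ refer to the model obtained by setting $q_\xi=0$ for $|\xi|>N$, with $X^N_\xi=0$ for the deleted modes.

**Lemma 2.1.** *Under (A1)–(A3), for every guidance and all $t,T$,*
$$\sum_\xi|X_\xi(t|T)-X^N_\xi(t|T)|\le(1+S(0))\sum_{|\xi|>N}\frac{m_\xi}{\lambda_\xi}.$$

For finite $M$, let $L=\operatorname{diag}(\lambda_\xi)$ and let $b$ be the matrix with rows $b_\xi$. Write the error covariance of $\chi$ as $I-X$, so that $X_{\xi\xi}(t)=X_\xi(t|t)$. The Riccati equation becomes
$$\dot X=-LX-XL+kk^\star,\qquad k=(I-X)b,\qquad X(0)=0.\tag{2}$$
Straight courses can be evaluated by classical spectral factorization [10].

**Lemma 2.2.** *Let (A1)–(A3) hold and let $x_j(t)=x_0+pt$ for all $j$. Then $X_\xi(t|t)$ is nondecreasing in $t$ and converges to*
$$D_\xi(p)=\frac{m_\xi}{2\lambda_\xi}\exp\Big(-\int P_{\lambda_\xi}(\omega-\xi\cdot p)\log(1+S_p(\omega))\,d\omega\Big).\tag{3}$$

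Both lemmas are proved in Appendix A.

## 3 Problem formulation and main result

We seek the guidance and initial locations that make the long-run average of $d$ smallest. By Lemma 2.2, drifting together yields $D=\sum_\xi D_\xi(0)$.

To quantify the benefit of other trajectories, define
$$F(\lambda)=\exp\Big(\tfrac12\int P_\lambda\log(1+S)\Big),\qquad F(0)=\sqrt{1+S(0)},$$
$$h_\xi=\frac{m_\xi}{\lambda_\xi F(\lambda_\xi)},\qquad C=\frac1{2F(0)^2(2F(0)-1)},$$
$$\Phi(\tau,x)=C\sum_{\xi,\eta}h_\xi h_\eta\,\lambda_{\xi\eta}e^{-\lambda_{\xi\eta}\tau}\big(1-\cos((\xi-\eta)\cdot x)\big).$$
The nonnegative function
$$\rho(t)=\sum_{j,l}w_jw_l\int_0^t\Phi\big(t-\tau,\,x_j(t)-x_l(\tau)\big)\,d\tau$$
measures how far the sensors are from the fluid that the team has recently sampled.

**Theorem 3.1.** *Let (A1)–(A3) hold. For every guidance, all initial locations, and every $t_f>0$,*
$$\int_0^{t_f}d(t)\,dt\ \ge\ \int_0^{t_f}\big(1-e^{-2\lambda_*(t_f-t)}\big)\big(D+\rho(t)\big)\,dt.\tag{4}$$
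*A team that drifts together has $d(t)\le D$ and $d(t)\to D$. Hence no guidance falls short of drifting together by more than $D/(2\lambda_*)$ in $\int_0^{t_f}d\,dt$, and*
$$\min_{p,\ \zeta(0)}\ \liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}d(t)\,dt=D.$$

The proof is in Appendix B. The steady gains of a drifter solve a form of Chandrasekhar's $H$-equation [4], whose connection with filtering is classical [9]. We show that the root-mean-square gains along any trajectory form a *supersolution* of this equation. This step is modeled on the treatment of the renewal identity in [13]. Supersolutions need not dominate the solution mode by mode. However, their spectral factors are ordered, and pole-zero interlacing converts this order into the inequality for $d$.

**Corollary 3.2.** *Let (A1)–(A3) hold, and suppose the differences of the wavevectors with $m_\xi>0$ generate $2\pi\mathbb Z^2$. If $(x_1,\dots,x_{n_s})$ is periodic in $\Omega^{n_s}$ and the team does not drift together, then the lower long-run average of $d$ is strictly greater than $D$.*

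*Proof.* The hypothesis gives $\Phi(\tau,x)>0$ for $x\ne0$ in $\Omega$. The function $\rho$ approaches the periodic function obtained by integrating over $\tau\in(-\infty,t)$. Its mean is positive unless $x_j(t)=x_l(\tau)$ for all $j,l,t,\tau$. Now apply (4). ∎

**Remark 3.3.** On a straight course, (4) gives
$$\sum_\xi D_\xi(p)-D\ \ge\ C\sum_{\xi,\eta}h_\xi h_\eta\frac{((\xi-\eta)\cdot p)^2}{\lambda_{\xi\eta}^2+((\xi-\eta)\cdot p)^2}.\tag{5}$$
Expanding (3) shows that the two sides have the same term of order $R^{-2}$ as $R\to\infty$. Thus $\rho$ cannot be multiplied by a universal constant greater than one.

**Remark 3.4.** Consider one sensor with running cost $-d+\gamma|p|^2/2$. Taking $p$ small in (5) shows that zero guidance is not optimal on long horizons whenever
$$\gamma<2C\max_{|e|=1}\sum_{\xi,\eta}h_\xi h_\eta\frac{((\xi-\eta)\cdot e)^2}{\lambda_{\xi\eta}^2}.$$

**Remark 3.5.** With $\rho$ omitted, the proof of (4) uses only $|b_\xi(t)|^2=m_\xi$. It applies to (2) with any positive diagonal $L$ and any time-varying output matrix $b$ with these row norms. Among all such outputs, a constant one of rank one minimizes the long-run average of $\operatorname{Tr}X$.

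## 4 The unweighted uncertainty cost

Theorem 3.1 settles the question for $V$ when the noise is conservative. For decaying spectra we use one more assumption.

- **(A4)** $q_\xi\ge q_\eta$ whenever $\xi,\eta\in M$ and $|\xi|\le|\eta|$.

This holds for spatially white noise and for periodized Gaussian and Matérn kernels. The process noise simulated in [5] has a Gaussian kernel.

Let $V_\infty(p)=\sum_\xi\vartheta_\xi D_\xi(p)$ be the steady variance removed on a straight course. For the smoother, which uses all measurements on $[0,t_f]$, put
$$V^{\rm sm}(t)=\sum_\xi\vartheta_\xi X_\xi(t|t_f),\qquad V^{\rm sm}_\infty=\frac1{2\pi}\int\frac{B}{1+S},\qquad B(\omega)=\sum_\xi\frac{2q_\xi\lambda_\xi m_\xi}{(\lambda_\xi^2+\omega^2)^2}.$$

**Theorem 4.1.** *Let (A1)–(A4) hold.*

*(a) For every $p\in\mathbb R^2$, $V_\infty(p)\ge V_\infty(0)$. In particular, in steady state a moored sensor is at least as good as a drifter.*

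*(b) For every guidance and all initial locations,*
$$\liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}V(t)\,dt\ge\frac14V_\infty(0).$$

*(c) For every guidance, all initial locations, and every $t_f>0$,*
$$\int_0^{t_f}V^{\rm sm}(t)\,dt\ge t_fV^{\rm sm}_\infty-\sum_\xi\frac{\vartheta_\xi m_\xi}{2\lambda_\xi^2}.$$
*A team that drifts together has $V^{\rm sm}(t)\le V_\infty^{\rm sm}$, so it is the worst for the smoother in the long run.*

The proof is in Appendix C. We do not know whether $1/4$ can be replaced by $1$ in (b).

## 5 An example in which motion is harmful

Some condition on the spectrum is necessary in Theorem 4.1(a) and (b). The next result includes the footprint $r=0.05$ and the flow $\mathbf v=(0.1,-0.1)$ of [5].

**Theorem 5.1.** *Consider one sensor that averages over a square of side $2r$, where $0<r<1/2$, with any noise variance $R$. Let $\delta=0$ and $\mathbf v=(v_0,-v_0)$ with $v_0>0$. For every $\varepsilon>0$ there are $a>0$ and a homogeneous finite-rank $Q$ satisfying (A1) such that, with the stationary prior,*
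$$V_\infty(0)\ge\tfrac1{25}\operatorname{Tr}\Theta,\qquad V_\infty(-\mathbf v)\le\varepsilon\operatorname{Tr}\Theta .$$

The construction is in Appendix D. Most of the variance lies in one fine-scale pattern, while the signal is dominated by slowly varying large-scale modes. A drifter separates the two by frequency. For a moored sensor, Doppler shifts spread the large-scale modes across the frequency band of the fine-scale pattern and hide it.

## 6 Conclusion

For a homogeneous diffusion-advection process on a periodic domain, observed with a common footprint, drifting together is the least informative guidance in the long run for the normalized trace. The unweighted trace obeys the same principle for conservative noise, and can violate it by any factor for general noise.

For nonincreasing spectra, the unweighted principle is proved for the smoother and for straight courses. For the filter on arbitrary courses, a factor of four remains, and we conjecture that it can be removed. We also do not prove an exact comparison with the drifter on a fixed finite horizon, since (4) has a boundary term.

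## Appendix A. Proofs of Lemmas 2.1 and 2.2

*Proof of Lemma 2.1.* Convolution with $e^{-\lambda|\cdot|}$ is a nonnegative operator of norm $2/\lambda$. Hence the $\xi$-term of $\mathcal K$ is nonnegative with norm at most $2m_\xi/\lambda_\xi$. Also $\|f_{\xi,t}\|^2\le m_\xi/\lambda_\xi$, and these bounds sum to $S(0)/2$.

Put $\epsilon_N=\sum_{|\xi|>N}m_\xi/\lambda_\xi$. The resolvent identity gives $\|(I+\mathcal K)^{-1}-(I+\mathcal K^N)^{-1}\|\le2\epsilon_N$. By (1), the retained modes contribute at most $S(0)\epsilon_N$, and the deleted modes at most $\epsilon_N$. ∎

*Reduction to finitely many modes.* The bound of Lemma 2.1 is uniform in time and in the guidance, and truncation preserves (A1)–(A4). Since $S_p^N\uparrow S_p$, the quantities $D_\xi(p)$, $h_\xi$, $C$, $D$, $V_\infty(p)$, and $V_\infty^{\rm sm}$ converge by monotone or dominated convergence. Fatou's lemma handles the term $\rho$ in (4).

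It therefore suffices to prove Lemma 2.2 and Theorems 3.1 and 4.1 for finite $M$. We also discard modes with $m_\xi=0$, which contribute nothing.

*Proof of Lemma 2.2.* Co-located sensors give the same $bb^\star$ as one sensor of variance $R$. The variables $e^{i\xi\cdot(x_0+pt)}\chi_\xi$ form a stationary time-invariant system. Its state matrix is $-\Gamma$ and its output vector is $\beta$, where
$$\Gamma=\operatorname{diag}(\gamma_\xi),\qquad\gamma_\xi=\lambda_\xi-i\xi\cdot p,\qquad\beta_\xi=\sqrt{m_\xi}.$$
The filter at time $t$ uses a window of length $t$, so $X_\xi(t|t)$ is nondecreasing.

Since $-\Gamma$ is Hurwitz, the error covariance converges to the stabilizing solution $I-\bar X$ of the algebraic Riccati equation [10]. Let $k=(I-\bar X)\beta$. The return difference
$$F_p(s)=1+\sum_\eta\frac{\beta_\eta k_\eta}{s+\gamma_\eta}=\frac{\det(s+\Gamma+k\beta^\top)}{\det(s+\Gamma)}$$
has no zeros or poles in $\operatorname{Re}s\ge0$. It satisfies the return-difference identity $|F_p(i\omega)|^2=1+S_p(\omega)$ [10].

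The algebraic Riccati equation reads $\bar X_{\xi\eta}=k_\xi\overline{k_\eta}/(\gamma_\xi+\overline{\gamma_\eta})$. Substitution into $\beta=k+\bar X\beta$ gives $\beta_\xi=k_\xi\overline{F_p(\overline{\gamma_\xi})}$. Hence
$$\bar X_{\xi\xi}=\frac{m_\xi}{2\lambda_\xi|F_p(\overline{\gamma_\xi})|^2}.$$
Poisson's formula for the bounded harmonic function $\log|F_p|^2$ yields (3). ∎

## Appendix B. Proof of Theorem 3.1

The assertions about drifting together follow from Lemma 2.2, so it remains to prove (4).

For $p=0$, the return difference in Appendix A is real and has no zero on $[0,\infty)$, and it tends to one at infinity. It is therefore positive there and coincides with the function $F$ of Section 3. Thus
$$F(s)=1+\sum_\xi\frac{\kappa_\xi}{s+\lambda_\xi},\qquad\kappa_\xi=\frac{m_\xi}{F(\lambda_\xi)}>0,\qquad|F(i\omega)|^2=1+S(\omega).\tag{B.1}$$

On the real axis, $F$ is strictly decreasing away from its poles. Its zeros $-\mu_n$ are therefore negative and simple, and they interlace with the poles. Hence
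$$\frac1{F(s)}=1-\sum_n\frac{r_n}{s+\mu_n},\qquad r_n=-\frac1{F'(-\mu_n)}>0.$$
It follows that
$$\frac1{\lambda F(\lambda)}=\frac1{\lambda F(0)}+\sum_n\frac{r_n}{\mu_n}\,\frac1{\lambda+\mu_n}.\tag{B.2}$$

Now take any guidance and fix $T>0$. Let $k_\xi(t)$ be row $\xi$ of the gain in (2). Define row vectors $g_\xi$, numbers $G_\xi\ge0$, and matrices $Y_\xi$ by
$$\sqrt{m_\xi}\,k_\xi=\kappa_\xi g_\xi,\qquad G_\xi^2=\frac1T\int_0^T|g_\xi|^2dt,\qquad Y_\xi(t,\tau)=u_\xi(t)^\star g_\xi(\tau).$$
Note that $|Y_\xi(t,\tau)|=|g_\xi(\tau)|$.

By (2),
$$b_\xi=k_\xi+\sum_\eta X_{\xi\eta}b_\eta,\qquad X_{\xi\eta}(t)=\int_0^te^{-\lambda_{\xi\eta}(t-\tau)}k_\xi(\tau) k_\eta(\tau)^\star\,d\tau .$$
Multiplying the first equation on the right by $b_\xi^\star$ gives
$$m_\xi=\kappa_\xi\,g_\xi(t)u_\xi(t)^\star+\sum_\eta\kappa_\xi\kappa_\eta\int_0^te^{-\lambda_{\xi\eta}(t-\tau)}\operatorname{Tr}(Y_\xi Y_\eta^\star)\,d\tau.\tag{B.3}$$
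We use (B.3) twice, once for each part of (B.2).

**Step 1: comparison of spectral factors.** Take absolute values in (B.3) and average over $[0,T]$. Fubini's theorem and the Cauchy–Schwarz inequality give
$$m_\xi\le\kappa_\xi G_\xi\,\tilde F(\lambda_\xi),\qquad\text{where}\quad\tilde F(s)=1+\sum_\eta\frac{\kappa_\eta G_\eta}{s+\lambda_\eta}.$$
The identity
$$\frac1{(\lambda_\xi+s)(\lambda_\eta-s)}=\frac1{\lambda_{\xi\eta}}\Big(\frac1{\lambda_\xi+s}+\frac1{\lambda_\eta-s}\Big)$$
then yields
$$|\tilde F(i\omega)|^2=1+\sum_\xi\frac{2\lambda_\xi\,\kappa_\xi G_\xi\tilde F(\lambda_\xi)}{\lambda_\xi^2+\omega^2}\ge1+S(\omega)=|F(i\omega)|^2.$$

On the closed right half-plane $\operatorname{Re}\tilde F\ge1$, so $F/\tilde F$ is bounded and analytic there. The maximum principle gives $F(\mu)\le\tilde F(\mu)$ for $\mu\ge0$. Since $G_\xi^2-1\ge2(G_\xi-1)$,
$$\sum_\xi\frac{\kappa_\xi(G_\xi^2-1)}{\lambda_\xi+\mu}\ge0\qquad(\mu\ge0).\tag{B.4}$$

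**Step 2: a remainder at $\mu=0$.** We have $h_\xi=\kappa_\xi/\lambda_\xi$. Put $h=\sum_\xi h_\xi=F(0)-1$, so that $\sum_\xi m_\xi/\lambda_\xi=h+h^2/2$ by (B.1). For a family of functions $\varphi_{\xi\eta}(t,\tau)$, write
$$\mathcal I[\varphi]=\sum_{\xi,\eta}h_\xi h_\eta\int_0^T\!\!\int_0^t\lambda_{\xi\eta}e^{-\lambda_{\xi\eta}(t-\tau)}\varphi_{\xi\eta}(t,\tau)\,d\tau\,dt.$$
For nonnegative functions $\psi_\xi$, Fubini's theorem gives
$$\mathcal I[\psi_\xi(\tau)+\psi_\eta(\tau)]\le2h\sum_\xi h_\xi\int_0^T\psi_\xi\,dt.\tag{B.5}$$

Let $\epsilon_\xi=|g_\xi-u_\xi|$. Take the real part of (B.3), divide by $\lambda_\xi$, sum over $\xi$, and integrate over $[0,T]$. Symmetrization replaces $\kappa_\xi\kappa_\eta/\lambda_\xi$ by $h_\xi h_\eta\lambda_{\xi\eta}/2$. Polarization then gives
$$T\Big(h+\frac{h^2}2\Big)=\frac12\sum_\xi h_\xi\int_0^T(1+|g_\xi|^2-\epsilon_\xi^2)\,dt+\frac14\mathcal I\big[|g_\xi(\tau)|^2+|g_\eta(\tau)|^2-|Y_\xi-Y_\eta|^2\big].$$
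Apply (B.5) to $|g_\xi|^2$ and to $\epsilon_\xi^2$, and rearrange:
$$\frac T2(1+h)\sum_\xi h_\xi(G_\xi^2-1)\ge\frac14\mathcal I\Big[|Y_\xi-Y_\eta|^2+\frac{\epsilon_\xi(\tau)^2+\epsilon_\eta(\tau)^2}h\Big].\tag{B.6}$$

Set $\Delta_{\xi\eta}=|u_\xi(t)^\star u_\xi(\tau)-u_\eta(t)^\star u_\eta(\tau)|$. The triangle inequality gives
$$\Delta_{\xi\eta}\le|Y_\xi-Y_\eta|+\epsilon_\xi(\tau)+\epsilon_\eta(\tau).$$
By Cauchy–Schwarz, the expression inside $\mathcal I$ in (B.6) is at least $\Delta_{\xi\eta}^2/(1+2h)$. Moreover,
$$\Delta_{\xi\eta}^2=2\sum_{j,l}w_jw_l\Big(1-\cos\big((\xi-\eta)\cdot(x_j(t)-x_l(\tau))\big)\Big).$$
Dividing (B.6) by $(1+h)^2$ therefore gives
$$\frac{T}{2F(0)}\sum_\xi h_\xi(G_\xi^2-1)\ge\int_0^T\rho\,dt.\tag{B.7}$$

**Step 3: conclusion.** By (3) and (B.1), $D=\frac12\sum_\xi\kappa_\xi/(\lambda_\xi F(\lambda_\xi))$. Combining (B.2), (B.4), and (B.7), we obtain
$$\sum_\xi\frac1{2\lambda_\xi}\int_0^T|k_\xi|^2dt-TD=\frac T2\sum_\xi\frac{\kappa_\xi(G_\xi^2-1)}{\lambda_\xi F(\lambda_\xi)}\ge\int_0^T\rho\,dt.$$
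The diagonal of (2) is $|k_\xi|^2=\dot X_{\xi\xi}+2\lambda_\xi X_{\xi\xi}$. Hence, for every $T>0$,
$$\int_0^Td(t)\,dt+\frac{d(T)}{2\lambda_*}\ge\int_0^T(D+\rho(t))\,dt.$$
Multiply by $2\lambda_*e^{-2\lambda_*(t_f-T)}$ and integrate over $T\in[0,t_f]$. This gives (4). ∎

## Appendix C. Proof of Theorem 4.1

For nonnegative functions on $[0,\infty)$, write $f\prec g$ if $\int_0^xf\le\int_0^xg$ for all $x$. We use four standard facts.

1. *Hardy's lemma* [1]: if $f\prec g$ and $W\ge0$ is nonincreasing, then $\int_0^\infty Wf\le\int_0^\infty Wg$.
2. *The Hardy–Littlewood inequality* [8]: for $f,g\ge0$ on $\mathbb R$, $\int fg\le\int f^\sharp g^\sharp$, where $\sharp$ denotes symmetric decreasing rearrangement.
3. *Ky Fan's principle* [2]: the sum of the $n$ largest eigenvalues of a compact nonnegative operator is the maximum of its trace on $n$-dimensional subspaces.
4. *Von Neumann's inequality* [2]: for nonnegative trace-class operators, $\operatorname{Tr}(AA')$ is at most the sum of the products of their decreasingly ordered eigenvalues.

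For $\Lambda\in\{\lambda_\xi:\xi\in M\}$, define
$$S^\Lambda=\sum_{\lambda_\xi\le\Lambda}\frac{2\lambda_\xi m_\xi}{\lambda_\xi^2+\omega^2},\qquad B^\Lambda=\sum_{\lambda_\xi\le\Lambda}\frac{2\lambda_\xi m_\xi}{(\lambda_\xi^2+\omega^2)^2}.$$
Every nonnegative nonincreasing function of $\lambda_\xi$ is a nonnegative combination of the indicators of the sets $\{\lambda_\xi\le\Lambda\}$.

**Lemma C.1.** *The functions $S^\Lambda/(1+S)$ and $B^\Lambda/(1+S)^2$ are nonincreasing in $\omega\ge0$.*

*Proof.* Term by term, $(\Lambda^2+\omega^2)S^\Lambda$ is nonincreasing and $(\Lambda^2+\omega^2)(1+S-S^\Lambda)$ is increasing. This proves the first claim.

Let $s_n=\sum_{\lambda_\xi\le\Lambda}2\lambda_\xi m_\xi(\lambda_\xi^2+\omega^2)^{-n}$. The derivative of $B^\Lambda/(S^\Lambda)^2=s_2/s_1^2$ with respect to $\omega^2$ is $2(s_2^2-s_1s_3)/s_1^3$, which is nonpositive by Cauchy–Schwarz. Multiplying $s_2/s_1^2$ by the square of the first function proves the second claim. ∎

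*Proof of (a).* Each term of $S_p$ is a translate of a symmetric decreasing term of $S$. Thus $\int_ES_p\le\int_{-x}^xS$ for every set $E$ of measure $2x$, which means $S_p^\sharp\prec S$.

Let $A_\xi(p)$ be the integral in (3). The Hardy–Littlewood inequality and concavity of the logarithm give
$$A_\xi(p)\le\int P_{\lambda_\xi}\log(1+S_p^\sharp)\le A_\xi(0)+\int P_{\lambda_\xi}\frac{S_p^\sharp-S}{1+S}.$$
Using $e^{-x}\ge1-x$, we obtain $V_\infty(p)-V_\infty(0)\ge\int W(S-S_p^\sharp)$, where
$$W(\omega)=\frac1{2\pi(1+S(\omega))}\sum_\xi\frac{q_\xi}{4\lambda_\xi^2F(\lambda_\xi)^2}\cdot\frac{2\lambda_\xi m_\xi}{\lambda_\xi^2+\omega^2}.$$
By (B.1), $\lambda F(\lambda)$ is increasing. With (A4), this makes $W$ a nonnegative combination of the functions $S^\Lambda/(1+S)$. Lemma C.1 and Hardy's lemma give $\int W(S-S_p^\sharp)\ge0$. ∎

*Proof of (b).* Fix $\Lambda$ and put $\nu=S(0)-S^\Lambda(0)$. Let $\mathcal K^\Lambda$ be the part of $\mathcal K$ due to modes with $\lambda_\xi\le\Lambda$. The norm bound in Appendix A gives
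$$I+\mathcal K\le(1+\nu)I+\mathcal K^\Lambda .$$
By (1), each of these modes is estimated at least as well as in the model that keeps only them and multiplies every $\sigma_j^2$ by $1+\nu$. Theorem 3.1 applied to that model gives
$$\liminf_{t_f\to\infty}\frac1{t_f}\int_0^{t_f}\sum_{\lambda_\xi\le\Lambda}X_\xi(t|t)\,dt\ge\sum_{\lambda_\xi\le\Lambda}\frac{m_\xi}{2\lambda_\xi}\exp\Big(-\int P_{\lambda_\xi}\log(1+\nu+S^\Lambda)\Big).$$

Term by term, $1+\nu+S^\Lambda\le(1+\omega^2/\Lambda^2)(1+S)$. For $\lambda\le\Lambda$,
$$\int P_\lambda\log(1+\omega^2/\Lambda^2)=2\log(1+\lambda/\Lambda)\le\log4.$$
The lower limit above is therefore at least $\frac14\sum_{\lambda_\xi\le\Lambda}D_\xi(0)$. By (A4), $\vartheta_\xi$ is nonincreasing in $\lambda_\xi$, so a nonnegative combination of these inequalities proves (b). ∎

*Proof of (c).* For a team that drifts together, $V_\infty^{\rm sm}$ is the variance removed by the noncausal Wiener filter [10]. That filter uses measurements at all times, which gives the upper bound.

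For the lower bound, let $T=t_f$ and use (1) to define $V^{\rm sm}(t)$ for all real $t$. The integral of $\|f_{\xi,t}\|^2$ over $t\notin[0,T]$ is at most $m_\xi/(2\lambda_\xi^2)$. It therefore suffices to prove
$$\int_{\mathbb R}V^{\rm sm}\,dt=\operatorname{Tr}\big(\mathcal B(I+\mathcal K)^{-1}\big)\ge TV_\infty^{\rm sm},\qquad\mathcal B=\sum_\xi\vartheta_\xi\int_{\mathbb R}f_{\xi,t}f_{\xi,t}^\star\,dt.$$

Both $\mathcal K$ and $\mathcal B$ have the form $\sum_\xi u_\xi^\star H_\xi u_\xi$. Here $H_\xi$ is a convolution whose symbol $\hat H_\xi$ is nonnegative and symmetric decreasing. The symbols sum to $S$ for $\mathcal K$ and to $B$ for $\mathcal B$. In particular, $\operatorname{Tr}\mathcal B=\frac T\pi\int_0^\infty B$.

We bound the eigenvalues by the argument of Li and Yau [12]. Let $\phi_1,\dots,\phi_n$ be orthonormal in $L^2([0,T];\mathbb C^{n_s})$. The function $\sum_l|\widehat{u_\xi\phi_l}(\omega)|^2$ is at most $T$ by Bessel's inequality, and its integral is at most $2\pi n$ by Plancherel's theorem. Since $\hat H_\xi$ is symmetric decreasing,
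$$\sum_l\langle u_\xi\phi_l,H_\xi u_\xi\phi_l\rangle\le\frac T\pi\int_0^{\pi n/T}\hat H_\xi .$$

Let $K^\downarrow$ and $B^\downarrow$ be the step functions equal to the $n$th largest eigenvalue of $\mathcal K$ and of $\mathcal B$ on $[\pi(n-1)/T,\pi n/T)$. Summing over $\xi$ and applying Ky Fan's principle gives
$$K^\downarrow\prec S,\qquad B^\downarrow\prec B.$$
Indeed, the defining inequalities hold at the points $\pi n/T$. Between those points their left sides are affine and their right sides are concave.

Write $(I+\mathcal K)^{-1}=I-\mathcal K(I+\mathcal K)^{-1}$. Von Neumann's inequality, followed by Hardy's lemma, gives
$$\frac\pi T\operatorname{Tr}\big(\mathcal B(I+\mathcal K)^{-1}\big)\ge\int_0^\infty\Big(B-\frac{B^\downarrow K^\downarrow}{1+K^\downarrow}\Big)\ge\int_0^\infty\frac B{1+K^\downarrow}.$$
By convexity, the last integral is at least
$$\int_0^\infty\frac B{1+S}+\int_0^\infty\frac{B}{(1+S)^2}\,(S-K^\downarrow).$$
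By (A4), $B$ is a nonnegative combination of the $B^\Lambda$. Lemma C.1 and Hardy's lemma show that the second term is nonnegative. The first term equals $\pi V_\infty^{\rm sm}$. ∎

## Appendix D. Proof of Theorem 5.1

For $\xi=2\pi(\ell,\pm\ell)$ with $\ell\ne0$, the square footprint has
$$c_\xi=\Big(\frac{\sin2\pi\ell r}{2\pi\ell r}\Big)^2.$$
Call an integer $\ell$ *visible* if $2\ell r\notin\mathbb Z$. Since $0<2r<1$, the integers $\pm1$ are visible, and so is at least one of any two consecutive integers. We may prescribe $m_\xi$ on such modes by taking $q_\xi=2\lambda_\xi Rm_\xi/|c_\xi|^2$.

Fix an integer $J\ge2$, and put $\omega_0=4\pi v_0$ and $\Lambda=J\omega_0$. For a large visible $n$, set $a=\Lambda/(8\pi^2n^2)$. Let $M$ consist of two groups.

- The *fine* modes $\pm2\pi(n,n)$ have $\lambda_\xi=\Lambda$ and $\xi\cdot\mathbf v=0$. Give each of them $m_\xi=\Lambda$.
- The *coarse* modes $2\pi(\ell,-\ell)$, with $\ell$ visible and $|\ell|\le J$, have $\lambda_\xi=\Lambda\ell^2/n^2$ and $\xi\cdot\mathbf v=\ell\omega_0$. Give each of them $2\lambda_\xi m_\xi=J\omega_0^2$.

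Each fine mode has variance $\vartheta\ge R\Lambda(2\pi nr)^4$. For fixed $J$, the coarse modes have total variance $O(n^2)$. Thus, as $n\to\infty$, we have $\operatorname{Tr}\Theta=(2+o(1))\vartheta$, and the coarse modes contribute $o(\vartheta)$ to $V_\infty$ on any course.

For the drifter, $S(\omega)\le6\Lambda^2/\omega^2$. Hence
$$\int P_\Lambda\log(1+S)\le2\log(1+\sqrt6)<\log12.$$
By (3), the two fine modes give $V_\infty(0)\ge\vartheta/12$. This exceeds $\operatorname{Tr}\Theta/25$ for large $n$.

For the moored sensor, every $\omega\in[-\Lambda,\Lambda]$ lies within $\omega_0$ of the Doppler shift of a coarse mode. For large $n$, all coarse modes have $\lambda_\xi\le\omega_0$, so $S_{-\mathbf v}\ge J/2$ on this interval. The kernel $P_\Lambda$ gives the interval mass $1/2$. By (3),
$$V_\infty(-\mathbf v)\le\big((1+J/2)^{-1/2}+o(1)\big)\vartheta .$$
Choose $J$ with $(1+J/2)^{-1/2}<\varepsilon$, and then take $n$ large. ∎

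## References

[1] C. Bennett and R. Sharpley. *Interpolation of Operators*. Academic Press, 1988.

[2] R. Bhatia. *Matrix Analysis*. Springer, 1997. For compact operators, see also [6].

[3] J. A. Burns and C. N. Rautenberg. The infinite-dimensional optimal filtering problem with mobile and stationary sensor networks. *Numer. Funct. Anal. Optim.*, 36, 2015.

[4] S. Chandrasekhar. *Radiative Transfer*. Oxford University Press, 1950.

[5] S. Cheng and D. A. Paley. Optimal guidance and estimation of a 2D diffusion-advection process by a team of mobile sensors. arXiv:2111.01343, 2021.

[6] I. C. Gohberg and M. G. Krein. *Introduction to the Theory of Linear Nonselfadjoint Operators*. American Mathematical Society, 1969.

[7] A. Drewitz, J. Gärtner, A. F. Ramírez, and R. Sun. Survival probability of a random walk among a Poisson system of moving traps. arXiv:1010.3958.

[8] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

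[9] T. Kailath. Some new algorithms for recursive estimation in constant linear systems. *IEEE Trans. Inform. Theory*, 19, 1973.

[10] T. Kailath, A. H. Sayed, and B. Hassibi. *Linear Estimation*. Prentice Hall, 2000.

[11] J. Le Ny, E. Feron, and M. A. Dahleh. Scheduling Kalman filters in continuous time. arXiv:0810.5148.

[12] P. Li and S.-T. Yau. On the Schrödinger equation and the eigenvalue problem. *Comm. Math. Phys.*, 88, 1983.

[13] M. Moreau, G. Oshanin, O. Bénichou, and M. Coppey. Lattice theory of trapping reactions with mobile species. *Phys. Rev. E*, 69, 2004.

[14] Y. Peres and P. Sousi. An isoperimetric inequality for the Wiener sausage. arXiv:1103.6059.

[15] C. D. Rodgers. *Inverse Methods for Atmospheric Sounding*. World Scientific, 2000.

[16] L. Sharrock and N. Kantas. Joint online parameter estimation and optimal sensor placement for the partially observed stochastic advection-diffusion equation. arXiv:2009.08693.

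[17] H. Spohn. *Large Scale Dynamics of Interacting Particles*. Springer, 1991.

[18] J. Unnikrishnan and M. Vetterli. Sampling and reconstruction of spatial fields using mobile sensors. arXiv:1211.0135.

[19] Kalman-Bucy filtering with randomized sensing: fundamental limits and sensor network design for field estimation. arXiv:2511.03740, 2025.
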